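# An Elementary Proof of the Convergence Rates of Adaptive Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Bayesian quadrature (ABQ) chooses each evaluation point using the values of the integrand seen so far. Kanagawa and Hennig proved that weakly adaptive methods converge at the rate $\exp(-Dn^{1/d})$ for square-exponential and (inverse) multiquadric kernels, and at the rate $n^{-r/d+1/2}$ for Sobolev kernels of order $r$. Their proof, like later arguments for these rates in general dimension, imports substantial results from approximation theory. We give a short proof that needs none of them. A known argument reduces the problem to bounding the determinant of the kernel matrix, and we bound this determinant directly, using linear algebra and a Taylor expansion in one variable. The proof works on every compact subset of $\mathbb R^d$.

## 1 Introduction

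Many computations in Bayesian inference come down to an integral
$$\int f(x)\pi(x)\,d\mu(x),$$
where $\mu$ is a finite Borel measure on a compact set $\Omega\subset\mathbb R^d$, $\pi\ge 0$ is a known density, and $f$ is expensive to evaluate. Bayesian quadrature fits a Gaussian process (GP) model to values $f(x_1),\dots,f(x_n)$ and integrates the fit. Adaptive variants [2, 5] model $f$ as a transformed GP, for instance to enforce positivity, and let the observed values influence the next design point.

Kanagawa and Hennig [7] gave the first convergence guarantees for such methods. Their main theorem [7, Thm. 4.3 and Cor. 4.4] concerns infinitely smooth kernels. Under a condition called *weak adaptivity*, it bounds both the largest weighted posterior standard deviation $\varepsilon_n$ and the quadrature error by a multiple of $\exp(-D_1n^{1/d})$. A companion theorem [7, Thm. C.3 and Cor. C.4] treats kernels of finite smoothness.

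Their proof rests on two external results. One compares weak greedy algorithms with Kolmogorov widths [3, Cor. 3.3]. The other bounds the posterior variance of a well-spread design [16, Thm. 11.22]; it requires stable polynomial reproduction from scattered points, with control of the constants as the degree grows.

This paper proves both theorems without these results or any substitute for them. Sec. 2 describes the setting and bounds the quadrature error by $\varepsilon_n$. Sec. 3 bounds $\varepsilon_n$ in terms of the determinant of the kernel matrix $K_n$, and Sec. 4 bounds the determinant. The proof of the main theorem is the chain
$$
\text{quadrature error}\ \overset{\text{Prop. 2.1}}{\lesssim}\ \varepsilon_n\ \overset{\text{Lemma 3.1}}{\lesssim}\ (\det K_n)^{1/(2n)}\ \overset{\text{Prop. 4.1}}{\lesssim}\ \exp(-D_1n^{1/d}).
$$
The simplification lies in the last step. Wherever the points are, $K_n$ is exponentially close to a matrix of rank at most about $n/2$, and this forces its determinant to be small. No well-spread design has to be constructed or analyzed.

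**Related Work.** The analysis in [7] extends that of Santin and Haasdonk [12] for the P-greedy algorithm. Bounding a greedy error by a determinant or volume is an established idea. It underlies [3], and it is explicit in Li and Siegel [9], Santin, Wenzel and Haasdonk [13], and Gilles [4, Thm. 2.4]. Our Lemma 3.1 combines this idea with the computation in [7, Thm. 3.3], and our Prop. 2.1 is [7, Prop. 2.1]. We reprove both and claim neither as new.

Existing arguments differ in how they bound the determinant.

- The shortest route we know to the exponential rate in general dimension is that of Vazquez and Petit [14], developed for Bayesian optimization. They bound the eigenvalues of $K_n$ by Kolmogorov widths, and the widths by scattered data estimates, again including [16, Thm. 11.22].
- The works [8, 13] obtain the Sobolev rate from estimates of entropy numbers.
- Iwazaki [6] uses bounds on the information gain, which give the weaker exponent $n^{1/(d+1)}$.
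- Closest in method is Gilles [4, Sec. 3], who bounds determinants directly for Hölder and analytic functions on $[-1,1]^2$. This corresponds to $d=1$, and higher dimensions are left there to future work.

Our devices are classical. Bounding a determinant by Taylor expansion and a count of monomials is familiar from Bombieri and Pila [1]. Little and Reade [10] bound eigenvalues of analytic kernels by polynomial approximation, and Reade [11] uses traces to bound those of positive definite kernels. Wang, Li and Darve [15] obtain low-rank approximations of radial kernels from expansions in the squared distance and from Fourier–Taylor expansions. Our contribution is to use such devices to replace all the approximation theory behind the theorems of [7].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The reproducing kernel Hilbert space of a covariance kernel $k$ is $\mathcal H_k$. Throughout, $\Omega\subset\mathbb R^d$ is nonempty and compact, and all functions are Borel measurable.

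## 2 Adaptive Bayesian Quadrature

We recall the framework of [7], keeping the numbering of its four assumptions.

### 2.1 The Transformed Gaussian Process Model

The integrand is written as $f=T\circ g$ for a known map $T:\mathbb R\to\mathbb R$, and $g$ is given the prior $\mathcal{GP}(m,k)$.

**Assumption 1.** *The map $T$ is continuously differentiable, $m$ and $k$ are bounded, and $\tilde g:=g-m\in\mathcal H_k$.*

For points $X_n=\{x_1,\dots,x_n\}$, let $K_n=(k(x_i,x_j))_{i,j=1}^n$, $\mathbf k_n(x)=(k(x,x_i))_{i=1}^n$ and $\tilde{\mathbf g}_n=(\tilde g(x_i))_{i=1}^n$. Let $\Pi_n$ be the orthogonal projection in $\mathcal H_k$ onto the span of $k(\cdot,x_1),\dots,k(\cdot,x_n)$, with $\Pi_0=0$. The posterior mean and variance are
$$m_{g,X_n}(x)=m(x)+\mathbf k_n(x)^\top K_n^{-1}\tilde{\mathbf g}_n=m(x)+(\Pi_n\tilde g)(x),\tag{1}$$
$$k_{X_n}(x,x)=k(x,x)-\mathbf k_n(x)^\top K_n^{-1}\mathbf k_n(x)=\|(I-\Pi_n)k(\cdot,x)\|_{\mathcal H_k}^2.\tag{2}$$
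The right-hand forms follow from the normal equations for $\Pi_n$. They remain valid for singular $K_n$ if $K_n^{-1}$ is read as the pseudo-inverse, so we never need invertibility. The quadrature estimate is $\int T(m_{g,X_n})\,\pi\,d\mu$.

### 2.2 The Acquisition Rule

For a constant $0<\tilde\gamma\le1$, the design points are assumed to satisfy
$$a_\ell(x_{\ell+1})\ge\tilde\gamma\sup_{x\in\Omega}a_\ell(x),\qquad a_\ell(x):=F\big(q^2(x)k_{X_\ell}(x,x)\big)\,b_\ell(x)\qquad(\ell=0,1,\dots).\tag{3}$$
The function $b_\ell$ may depend on the earlier observations in any way.

**Assumption 2.** *The functions $k$ and $q:\Omega\to(0,\infty)$ are continuous.*

**Assumption 3 (Weak adaptivity).** *For some $C_L,C_U>0$, every $b_\ell$ takes its values in $[C_L,C_U]$.*

**Assumption 4.** *The function $F:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $F(0)=0$. Each $c\in(0,1]$ admits a number $\psi(c)\in(0,1]$ with $F^{-1}(cy)\ge\psi(c)F^{-1}(y)$ for all $y$ in the range of $F$.*

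We abbreviate
$$\gamma:=\psi(\tilde\gamma C_L/C_U)^{1/2},\qquad \varepsilon_n:=\sup_{x\in\Omega}q(x)\sqrt{k_{X_n}(x,x)}.$$
By (2), $\varepsilon_n$ is nonincreasing in $n$, and under Assumption 2 the supremum is attained.

### 2.3 Bounding the Quadrature Error

The following bound holds for any design and lets us concentrate on $\varepsilon_n$.

**Proposition 2.1 (proof in Appendix A).** *Let Assumptions 1 and 2 hold, and let $C_{\pi/q}:=\int\pi/q\,d\mu<\infty$. There is a constant $C$, depending only on $\tilde g,m,k,T$, such that for all $X_n\subset\Omega$,*
$$\Big|\int f\pi\,d\mu-\int T(m_{g,X_n})\,\pi\,d\mu\Big|\le C\,C_{\pi/q}\,\|\tilde g\|_{\mathcal H_k}\,\varepsilon_n .$$

## 3 Connection to Determinants of Kernel Matrices

The determinant of $K_n$ is the product of the posterior variances at the design points, each taken just before that point is added. Weak adaptivity keeps every factor above a fixed multiple of $\varepsilon_n^2$.

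**Lemma 3.1 (proof in Appendix B).** *Let Assumptions 2, 3 and 4 hold, and let $x_1,\dots,x_n$ satisfy (3). Then*
$$\varepsilon_n\le\gamma^{-1}\|q\|_\infty(\det K_n)^{1/(2n)}.$$

This is our only use of the acquisition rule. The determinant bounds that follow hold for arbitrary points.

## 4 Convergence Rates

We treat infinitely smooth kernels here. Kernels of finite smoothness, such as Matérn and Wendland kernels, are treated in Appendix C.3.

### 4.1 Kernels with Infinite Smoothness

The kernels in [7, Thm. 4.3] have the form $\phi(\|x-y\|^2)$, where $\phi(t)$ is one of
$$\mathrm e^{-t/\sigma^2},\qquad (c^2+t)^{-\beta},\qquad(-1)^{\lceil\beta\rceil}(c^2+t)^{\beta}\ \ (\beta\notin\mathbb N),\tag{4}$$
with $\sigma,c,\beta>0$. These are the square-exponential, inverse multiquadric and multiquadric kernels.

The multiquadric needs an interpretation. It has $|\phi(t)|>|\phi(0)|$ for $t>0$, so as written it is not a covariance kernel. It is conditionally positive definite, and the standard construction turns it into a covariance kernel by adding a term of finite rank [16, Sec. 10.3]. To cover every such correction, we consider covariance kernels
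$$k(x,y)=\phi(\|x-y\|^2)+h(x,y),\qquad h(x,y)=\sum_{\nu=1}^{s}u_\nu(x)w_\nu(y),\tag{5}$$
with $\phi$ from (4) and $u_\nu,w_\nu$ continuous on $\Omega$. For the square-exponential and inverse multiquadric kernels, take $s=0$ and $h=0$.

**Proposition 4.1 (proof in Appendix C.1).** *Let $k$ be of the form (5). There are $A>0$ and $0<\theta<1$, depending only on $k$ and $\Omega$, such that for all $n\ge1$ and all $x_1,\dots,x_n\in\Omega$,*
$$(\det K_n)^{1/n}\le 2An\,\theta^{\,p/2-s},\qquad p:=\lfloor n^{1/d}/4\rfloor .$$

Inserting this into Lemma 3.1 gives the main theorem.

**Theorem 4.2 (proof in Appendix C.2).** *Let Assumptions 2, 3 and 4 hold, let $k$ be of the form (5), and let the design points satisfy (3). There are $C_1,D_1>0$, depending only on $k$, $\Omega$ and $\|q\|_\infty$, such that*
$$\sup_{x\in\Omega}q(x)\sqrt{k_{X_n}(x,x)}\le C_1\,\psi(\tilde\gamma C_L/C_U)^{-1/2}\exp(-D_1n^{1/d})\qquad(n\ge1).$$

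When $\Omega$ is a cube this is [7, Thm. 4.3], with the same dependence on $\psi$, $\tilde\gamma$, $C_L$ and $C_U$. Prop. 2.1 now gives [7, Cor. 4.4].

**Corollary 4.3.** *If, in addition, Assumption 1 holds and $C_{\pi/q}<\infty$, then*
$$\Big|\int f\pi\,d\mu-\int T(m_{g,X_n})\,\pi\,d\mu\Big|=O\big(\exp(-D_1n^{1/d})\big)\qquad(n\to\infty).$$

### 4.2 Discussion of the Assumptions

The geometry of $\Omega$ enters the proof only through its diameter. That greedy rates persist on irregular domains was already known, by comparison with a larger regular domain [17]. Here it takes no separate argument.

The proof also shows how much uniformity is needed in Assumption 3. Suppose that $C_L$ and $C_U$ depend on $\ell$, giving a constant $\gamma_\ell$ at step $\ell$. The proof of Lemma 3.1 is unchanged, with $\gamma$ replaced by $(\gamma_0\cdots\gamma_{n-1})^{1/n}$. Hence Cor. 4.3 still holds, with a smaller $D_1$, if $\gamma_\ell$ tends to zero at most polynomially fast.

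## 5 Conclusion and Outlook

The convergence rates of ABQ follow from two bounds on $\det K_n$. Weak adaptivity gives a lower bound in terms of the remaining posterior variance, and smoothness of the kernel gives an upper bound for every design. Neither bound needs Kolmogorov widths, entropy numbers or fill distances.

Because the upper bound ignores how the points were chosen, it cannot show that adaptation helps. That question, raised in [7], calls for an argument that uses more about $b_\ell$ than its range.

## References

[1] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 59:337–357, 1989.

[2] H. R. Chai and R. Garnett. Improving quadrature for constrained integrands. *AISTATS*, 2019.

[3] R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37:455–466, 2013.

[4] M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

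[5] T. Gunter, M. A. Osborne, R. Garnett, P. Hennig and S. J. Roberts. Sampling for inference in probabilistic models with fast Bayesian quadrature. *NeurIPS*, 2014.

[6] S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.

[7] M. Kanagawa and P. Hennig. Convergence guarantees for adaptive Bayesian quadrature methods. *NeurIPS*, 2019. arXiv:1905.10271.

[8] T. Karvonen and G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.

[9] Y. Li and J. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332, 2023.

[10] G. Little and J. B. Reade. Eigenvalues of analytic kernels. *SIAM J. Math. Anal.*, 15:133–136, 1984.

[11] J. B. Reade. Eigenvalues of positive definite kernels. *SIAM J. Math. Anal.*, 14:152–157, 1983.

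[12] G. Santin and B. Haasdonk. Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.*, 10:68–78, 2017.

[13] G. Santin, T. Wenzel and B. Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. arXiv:2307.09811, 2023.

[14] E. Vazquez and S. Petit. Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv:2607.29245, 2026.

[15] R. Wang, Y. Li and E. Darve. On the numerical rank of radial basis function kernels in high dimensions. *SIAM J. Matrix Anal. Appl.*, 39:1810–1835, 2018.

[16] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[17] T. Wenzel, G. Santin and B. Haasdonk. Stability of convergence rates: kernel interpolation on non-Lipschitz domains. arXiv:2203.12532, 2022.

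## A Appendix for Section 2: Proof of Prop. 2.1

By (1), (2), the reproducing property and the Cauchy–Schwarz inequality,
$$|g(x)-m_{g,X_n}(x)|=\big|\langle\tilde g,(I-\Pi_n)k(\cdot,x)\rangle_{\mathcal H_k}\big|\le\|\tilde g\|_{\mathcal H_k}\,\varepsilon_n/q(x).$$
Since $\|\Pi_n\tilde g\|_{\mathcal H_k}\le\|\tilde g\|_{\mathcal H_k}$, both $g(x)$ and $m_{g,X_n}(x)$ lie in $[-M,M]$, where $M:=\|m\|_\infty+\|\tilde g\|_{\mathcal H_k}\|k\|_\infty^{1/2}$. On this interval $T$ is Lipschitz with constant $C:=\max_{|y|\le M}|T'(y)|$. Therefore
$$|f(x)-T(m_{g,X_n}(x))|\le C\,\|\tilde g\|_{\mathcal H_k}\,\varepsilon_n/q(x).$$
Integrating against $\pi\,d\mu$ gives the claim. ∎

## B Appendix for Section 3: Proof of Lemma 3.1

For $0\le\ell<n$, put $v_\ell:=k_{X_\ell}(x_{\ell+1},x_{\ell+1})$. The matrix $K_n$ is the Gram matrix of the vectors $k(\cdot,x_{\ell+1})$. Replacing them by the mutually orthogonal vectors $(I-\Pi_\ell)k(\cdot,x_{\ell+1})$ is a triangular transformation with unit diagonal, so it preserves the Gram determinant. By (2),
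$$\det K_n=v_0v_1\cdots v_{n-1}.$$

Now compare $x_{\ell+1}$ with a point at which the supremum defining $\varepsilon_\ell$ is attained. By (3) and Assumption 3,
$$C_U\,F\big(q^2(x_{\ell+1})\,v_\ell\big)\ge a_\ell(x_{\ell+1})\ge\tilde\gamma\,C_L\,F(\varepsilon_\ell^2).$$
Divide by $C_U$ and apply $F^{-1}$. Assumption 4 gives $q^2(x_{\ell+1})\,v_\ell\ge\gamma^2\varepsilon_\ell^2\ge\gamma^2\varepsilon_n^2$. Multiplying over $\ell$ yields $\|q\|_\infty^{2n}\det K_n\ge(\gamma\varepsilon_n)^{2n}$. ∎

## C Appendices for Section 4

### C.1 Proof of Prop. 4.1

Choose $R>0$ with $\|x-y\|^2\le R$ for all $x,y\in\Omega$. Each $\phi$ in (4) is entire or holomorphic on the half-plane $\operatorname{Re}t>-c^2$. Hence its Taylor series at $R$, say $\sum_{j\ge0}\alpha_j(t-R)^j$, has radius of convergence larger than $R$. We may therefore fix $0<\theta<1$ with
$$A:=\|h\|_\infty+\sum_{j\ge0}|\alpha_j|(R/\theta)^j<\infty .$$

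Let $\phi_p(t):=\sum_{j<p}\alpha_j(t-R)^j$, with $\phi_0=0$. Split $K_n=L+E$, where
$$L_{ij}:=\phi_p(\|x_i-x_j\|^2)+h(x_i,x_j).$$
Since $|t-R|\le R$ on $[0,R]$, we have $|L_{ij}|\le A$ and $|E_{ij}|\le A\theta^p$. For each $y$, the function $x\mapsto\phi_p(\|x-y\|^2)$ is a polynomial of degree less than $2p$ in each of the $d$ variables. Thus
$$\operatorname{rank}L\le(2p)^d+s\le n/2+s .$$

By linearity in each column, $\det(L+E)$ is a sum of $2^n$ determinants, in which each column is taken either from $L$ or from $E$. Those with more than $n/2+s$ columns from $L$ vanish. Each of the others has at least $n/2-s$ columns from $E$, so each of the $n!$ terms in its Leibniz expansion has absolute value at most $A^n\theta^{p(n/2-s)}$. Therefore
$$\det K_n\le2^n\,n!\,A^n\,\theta^{p(n/2-s)}.$$
Take $n$-th roots, and use $n!\le n^n$ and $p\le n$. ∎

### C.2 Proof of Theorem 4.2

Put $D_1:=\frac1{32}\log(1/\theta)$. Lemma 3.1, Prop. 4.1 and $p>n^{1/d}/4-1$ give
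$$\gamma\,\varepsilon_n\le\|q\|_\infty\sqrt{2An}\;\theta^{\,p/4-s/2}\le\|q\|_\infty\sqrt{2A}\;\theta^{-1/4-s/2}\,\sqrt n\,\exp(-2D_1n^{1/d}).$$
The claim follows because $\sqrt n\exp(-D_1n^{1/d})$ is bounded in $n$. ∎

### C.3 Kernels with Finite Smoothness

Let $k(x,y)=\Phi(x-y)$, where $\Phi$ is continuous and integrable and its Fourier transform satisfies
$$0\le\hat\Phi(\omega)\le c_2(1+\|\omega\|^2)^{-r}\qquad(\omega\in\mathbb R^d)\tag{6}$$
for some $c_2>0$ and $r>d/2$. In [7], a matching lower bound on $\hat\Phi$ is also assumed, and $\Omega$ must have a Lipschitz boundary and satisfy a cone condition. We need none of these conditions.

**Proposition C.1.** *Under (6) there is $B>0$, depending only on $k$, $r$ and $\Omega$, such that for all $n\ge1$ and all $x_1,\dots,x_n\in\Omega$,*
$$(\det K_n)^{1/n}\le B\,(2\mathrm e)^{2r/d}\,n^{1-2r/d}.$$

*Proof.* Choose $\rho>0$ with $\|x\|\le\rho$ on $\Omega$. By Fourier inversion,
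$$K_n=\int z_\omega z_\omega^*\,d\Lambda(\omega),\qquad z_\omega:=\big(\mathrm e^{\mathrm i\omega^\top x_1},\dots,\mathrm e^{\mathrm i\omega^\top x_n}\big)^\top,$$
where the measure $\Lambda$ has density proportional to $\hat\Phi$. Integrating (6) gives a constant $c_3$ with $\Lambda\{\|\omega\|\ge t\}\le c_3(1+t)^{d-2r}$ for all $t\ge0$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $K_n$, with orthonormal eigenvectors $\xi_1,\dots,\xi_n$. Fix $j\le n$ and set $p:=\lfloor(j/2)^{1/d}\rfloor$. Let $V\subset\mathbb C^n$ consist of the vectors $(u(x_i))_{i=1}^n$, where $u$ is a polynomial of degree less than $p$; for $p=0$ this means $V=\{0\}$. Then $\dim V\le p^d\le j/2$.

Let $P$ be the orthogonal projection onto $V^\perp$. Since $\sum_{i=1}^n(1-\|P\xi_i\|^2)=\dim V$,
$$\operatorname{tr}(PK_n)=\sum_{i=1}^n\lambda_i\|P\xi_i\|^2\ge\lambda_j\sum_{i\le j}\|P\xi_i\|^2\ge\lambda_j(j-\dim V)\ge\frac j2\,\lambda_j .\tag{7}$$

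We next bound this trace from above. Always $\|Pz_\omega\|^2\le n$. If $\|\omega\|<p/(\mathrm e^2\rho)$, then Taylor's formula and $p!\ge(p/\mathrm e)^p$ give, for $x\in\Omega$,
$$\Big|\mathrm e^{\mathrm i\omega^\top x}-\sum_{l<p}\frac{(\mathrm i\omega^\top x)^l}{l!}\Big|\le\frac{(\rho\|\omega\|)^p}{p!}\le\mathrm e^{-p}.$$
For such $\omega$, the vector $z_\omega$ lies within $\sqrt n\,\mathrm e^{-p}$ of $V$, so $\|Pz_\omega\|^2\le n\mathrm e^{-2p}$. Splitting the integral accordingly,
$$\operatorname{tr}(PK_n)=\int\|Pz_\omega\|^2d\Lambda(\omega)\le c_3n\Big[\mathrm e^{-2p}+\Big(1+\frac p{\mathrm e^2\rho}\Big)^{d-2r}\Big]\le Bn\,(p+1)^{d-2r},\tag{8}$$
where $B$ depends only on $c_3,\rho,r,d$.

Since $p+1>(j/2)^{1/d}$ and $d-2r<0$, (7) and (8) give $\lambda_j\le Bn\,(2/j)^{2r/d}$. Multiplying over $j=1,\dots,n$ and using $n!\ge(n/\mathrm e)^n$ proves the claim. ∎

**Theorem C.2.** *Let Assumptions 2, 3 and 4 hold, let $k$ satisfy (6), and let the design points satisfy (3). With $C_1:=\|q\|_\infty\sqrt B\,(2\mathrm e)^{r/d}$,*
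$$\sup_{x\in\Omega}q(x)\sqrt{k_{X_n}(x,x)}\le C_1\,\psi(\tilde\gamma C_L/C_U)^{-1/2}\,n^{-r/d+1/2}\qquad(n\ge1).$$
*If also Assumption 1 holds and $C_{\pi/q}<\infty$, the quadrature error is $O(n^{-r/d+1/2})$.*

*Proof.* Insert Prop. C.1 into Lemma 3.1, and then apply Prop. 2.1. ∎

Since $\psi\le1$, this implies [7, Thm. C.3 and Cor. C.4], where the factor is $\psi^{-1}$ in place of $\psi^{-1/2}$. The same gain appears in other determinant and volume arguments [4, 8].
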